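\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ob}{\mathcal O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Reconstruction from Two Sensors and LQ Output Feedback for One-Dimensional Heat Equations Driven by State-Dependent White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet heat equation on $(0,1)$, with an unknown adapted square-integrable drift and a space-time white noise with coefficient $\sigma(X)$, is observed continuously and without error through finitely many spatial averages. For Lipschitz $\sigma$ of class $C^4$, a dichotomy is proved. If $\sigma$ is constant on no interval, then two averages, for instance the first two Fourier coefficients, determine the whole state at every positive time. Otherwise no finite family of averages does. Consequently, for the Anderson model controlled in the drift, a feedback of two outputs attains the full-information LQ cost on a finite horizon. On the infinite horizon, with Hilbert--Schmidt control-dependent noise allowed, every bounded stabilizing state feedback is approximated by a Lipschitz compensator which samples the two outputs and tolerates measurement errors. No bound on the sampling rate is given. In contrast, when the control acts in the drift and the noise is strong, no linear compensator based on the same two Fourier coefficients is stabilizing.
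\end{abstract}

\section{Introduction}

We study the equation
\begin{equation}\label{she}
dX_t=(\partial_x^2X_t+f_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_t(0)=X_t(1)=0,\qquad X_0=\xi,
\end{equation}
in $H=L^2(0,1)$, where $W$ is a cylindrical Wiener process and $f$ is an adapted, locally square-integrable drift. Only the output
\[
Y_t=(\la X_t,\phi_1\ra,\dots,\la X_t,\phi_m\ra)
\]
is available, and we call $\phi_1,\dots,\phi_m$ the sensors. The controlled Anderson model is the case $\sigma(z)=\kappa z$, $\kappa\ne0$, and $f=Bu$.

Hu and Tang~\cite{HT} solved the linear quadratic (LQ) problem for this model through a Riccati equation. Their optimal feedback uses the whole function $X_t$, which is driven by infinitely many independent Brownian motions. We ask what is lost when finitely many sensors are used instead, and we find that nothing need be lost. Let $\sigma$ be Lipschitz and of class $C^4$. If $\sigma$ is constant on no interval, then the exact values of
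\[
\int_0^1X_s(x)\sin \pi x\,dx\quad\text{and}\quad\int_0^1X_s(x)\sin 2\pi x\,dx,\qquad t-\varepsilon<s\le t,
\]
determine $X_t$, for any $\varepsilon>0$ and without knowledge of $\xi$, $f$ or $W$. If $\sigma$ is constant on some interval, no finite family of sensors has this property. This is Theorem~\ref{main}, from which we derive optimal and stabilizing output feedbacks for the Anderson model.

For additive noise, the partially observed LQ problem is solved by the separation theorem of Wonham~\cite{Wo}. The estimation error has a cost, and in that theory perfect estimation requires at least as many outputs as independent noises; see Kwakernaak and Sivan~\cite{KS}. For multiplicative noise one usually optimizes over linear compensators, as in Bernstein and Hyland~\cite{BH}. Ding, Peres, Ranade and Zhai~\cite{DPRZ} showed, for a scalar discrete-time system with multiplicative observation noise, that nonlinear strategies can do better. For parabolic equations with scalar or trace-class multiplicative noise, finite-dimensional feedbacks were recently constructed by Hern\'andez-Santamar\'ia, Le Balc'h and Peralta~\cite{HLP} and by Azmi, von der Heydt and Rodrigues~\cite{AHR}; the latter also discuss observers. As with the determining modes of Foias and Prodi~\cite{FP}, the dimension is chosen according to the coefficients, and the state is recovered only asymptotically.

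It is classical in finite-dimensional filtering that the quadratic variation of an observation is itself an error-free observation; see Takeuchi and Akashi~\cite{TA}, Joannides and LeGland~\cite{JL}, and Crisan, Kouritzin and Xiong~\cite{CKX}. We iterate this idea, much as Hermann and Krener~\cite{HK} iterate Lie derivatives. For the Anderson model, the covariation of $\la X,\phi_i\ra$ and $\la X,\phi_j\ra$ has density $\kappa^2\int\phi_i\phi_jX^2dx$. Formally, further covariations give all the integrals $\int(\phi_1X)^i(\phi_2X)^jdx$. These are the moments of a measure on the plane curve $x\mapsto X_t(x)(\phi_1(x),\phi_2(x))$. The direction of a nonzero point of this curve gives $x$, and its position along that direction gives $X_t(x)$. To our knowledge, no exact reconstruction from finitely many outputs was known for \eqref{she}.

Three difficulties arise. First, It\^o's formula for a nonlinear integral $\int\psi\chi(X_t)dx$ contains two infinite terms. Their cancellation was found for additive noise by Zambotti~\cite{Za}; see also Bellingeri~\cite{Be}. We need it for state-dependent noise and a drift with no Malliavin regularity, and we need the remainder to have zero quadratic variation. This is done in Proposition~\ref{cov}. Second, for a general $\sigma$ the iterated covariations involve derivatives of higher and higher order, and are no longer moments. A suitable combination removes these derivatives (Lemma~\ref{rec}), and the resulting moments determine the state even if $\sigma$ is far from injective (Lemma~\ref{inj}). Third, covariations are destroyed by sampling and by measurement errors. For the Anderson model, a minimax argument turns the exact reconstruction into a Lipschitz approximation which works for all initial states at once (Lemma~\ref{obs}).

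Section 2 fixes the setting. Section 3 computes the covariations, and Section 4 proves the dichotomy. Section 5 gives the optimal output feedback on a finite horizon. Section 6 treats the infinite horizon with sampled and noisy outputs, and Section 7 the failure of linear compensators. Section 8 contains examples.

\section{Formulation of the observation and control problems}

We write $|\cdot|$ for the norm of a Hilbert space and $\|\cdot\|_p$ for the norm in $L^p(\Omega)$. Let $A=\partial_x^2$ with Dirichlet conditions, $S_t=e^{tA}$, and $e_j(x)=\sqrt2\sin j\pi x$. Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both ends. The process $W$ is a cylindrical Wiener process relative to a filtration $(\F_t)$ satisfying the usual conditions, and $\beta^j=\la W,e_j\ra$.

Throughout, $\sigma:\R\to\R$ is globally Lipschitz and of class $C^4$, and
\[
g:=\sigma^2.
\]
In \eqref{she}, $\xi$ is $H$-valued and $\F_0$-measurable, and $f$ is progressively measurable with $\int_0^t|f_s|^2ds<\infty$ a.s.\ for all $t$. The equation has a unique mild solution
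\[
X_t=S_t\xi+\int_0^tS_{t-s}f_s\,ds+\int_0^tS_{t-s}\sigma(X_s)\,dW_s,
\]
and we take its version with continuous $C_0$-valued paths on $(0,\infty)$. This follows from the standard estimates in Walsh~\cite[Chapter 3]{Wa}. After stopping, the Cauchy--Schwarz inequality bounds the drift term by the same kernel integrals as the stochastic term.

\begin{definition}
The sensors $\phi_1,\dots,\phi_m\in H$ \emph{determine the state} if there is a Borel map $(t,y)\mapsto\widehat X_t(y)$ from $(0,\infty)\times C((0,\infty);\R^m)$ to $C_0$, depending on $y$ only through $y|_{(0,t]}$, such that for every stochastic basis and all $W,\xi,f$ as above,
\[
X_t=\widehat X_t(Y)\quad\text{for all }t>0,\quad\text{almost surely.}
\]
\end{definition}

We shall use pairs of sensors satisfying
\begin{equation}\label{S}
\phi_1,\phi_2\in C^1[0,1],\qquad \phi_1>0\text{ on }(0,1),\qquad \phi_2/\phi_1\text{ is injective on }(0,1).
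\end{equation}
The pairs $(e_1,e_2)$ and $(1,x)$ are examples.

The control system is the Anderson model in the framework of \cite{HT}:
\begin{equation}\label{sys}
dX_t=(AX_t+Bu_t)\,dt+\sum_{j=1}^\infty(C_jX_t+D_ju_t)\,d\beta^j_t,\qquad X_0=\xi\in H.
\end{equation}
Here $C_j$ is multiplication by $\kappa e_j$ with $\kappa\neq0$, $U$ is a separable Hilbert space, and $B,D_j\in\mathcal L(U,H)$ satisfy $\sum_j|D_jv|^2\le c|v|^2$. Controls are $U$-valued, progressively measurable and square integrable on $\Omega\times[0,T]$ for each $T$. When $D=0$, or when $u=0$, this is \eqref{she} with $\sigma(z)=\kappa z$ and $f=Bu$. By \cite[Lemma 2.2]{HT},
\begin{equation}\label{basic}
\E|X_t|^2\le C_T\Big(|\xi|^2+\E\int_0^t|u_s|^2ds\Big),\qquad t\le T.
\end{equation}
The cost is
\[
J_T(\xi,u)=\E\int_0^T\big(\la QX_t,X_t\ra+\la Ru_t,u_t\ra\big)dt+\E\la GX_T,X_T\ra,
\]
where $Q,R,G$ are bounded, self-adjoint and non-negative, and $R$ is coercive. We define $J_\infty$ likewise, without the terminal term.

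\section{Spatial integrals of the state: existence of covariations}

Fix $\psi\in C^1[0,1]$ and $\chi\in C^3(\R)$. For a solution $X$ of \eqref{she}, put
\[
\Phi(v)=\int_0^1\psi\,\chi(v)\,dx,\qquad \Theta_t=\int_0^1\psi\,\chi''(X_t)\,g(X_t)\,dx .
\]
We show that $\Phi(X_t)$ is locally the sum of a martingale and a process of zero quadratic variation along dyadic partitions. This is a Dirichlet decomposition in the spirit of F\"ollmer~\cite{Fo}.

\subsection{Estimates in the bounded case}

Let $q_r(x)=(4\pi r)^{-1/2}e^{-x^2/4r}$. The kernel of $S_r$ is
\[
p_r(x,x')=\sum_{n\in\mathbb Z}q_r(x-x'+2n)-\sum_{n\in\mathbb Z}q_r(x+x'+2n).
\]
Set $c_0(r)=(8\pi r)^{-1/2}$ and $c_1(r)=-\frac12c_0'(r)$. For $i=0,1$, $0<r\le2$ and $x,x'\in[0,1]$,
\begin{gather}
|\partial_x^ip_r(x,x')|\le Cr^{-i/2}q_{2r}(x-x'),\label{k1}\\
\int_0^1\Big|\int_0^1(\partial_x^ip_r(x,x'))^2dx'-c_i(r)\Big|\,dx\le Cr^{1/2}c_i(r).\label{k2}
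\end{gather}
The first bound holds because all arguments in the two series have modulus at least $|x-x'|$. In the second, the inner integral is $\partial_x^i\partial_{x'}^ip_{2r}$ evaluated at $x'=x$. The first series then contributes $c_i(r)$ up to a bounded term, and the second has $L^1(0,1)$-norm at most $\int_\R|q_{2r}^{(2i)}|\le Cr^{-i}$.

Fix $0<a<b$, and suppose that $X$ solves the equation on $[a/4,b]$. In this subsection we assume that
\begin{equation}\label{bdd}
\sigma,\ \chi,\ \chi',\ \chi'',\ \chi'''\quad\text{and}\quad\sup_x|X_{a/4}(x)|+\int_{a/4}^b|f_s|^2ds\quad\text{are bounded by a constant.}
\end{equation}
We write $O(\delta)$ for a random variable whose $L^2(\Omega)$-norm is at most $C\delta$, uniformly in the time parameters. Let $h_0=\min(1,a^2/4)$.

The standard estimates recalled in Section 2 give, for $p\ge2$ and $s,t\in[a/2,b]$,
\begin{equation}\label{hol}
\|X_t(x)-X_s(x')\|_p\le C_p\big(|t-s|^{1/4}+|x-x'|^{1/2}\big).
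\end{equation}
Since $X$ vanishes at $0$ and $1$, this also holds for its odd $2$-periodic extension, on which $S_r$ acts by convolution with $q_r$. As $\int q_r=1$ and $\int q_r'=0$, we get for all $x\in[0,1]$
\begin{equation}\label{sm}
\|S_rX_s(x)-X_t(x)\|_p\le C_p(r+|t-s|)^{1/4},\qquad\|\partial_xS_rX_s(x)\|_p\le C_pr^{-1/4}.
\end{equation}

\begin{lemma}\label{freeze}
Let $s,t\in[a/2,b]$ and $0<r\le2$. Let $w$ be a random function bounded by a fixed constant, and suppose that
\[
(r+|t-s|)^{1/4}+\sup_x\|w(x)-\psi(x)\chi''(X_t(x))\|_2\le\delta .
\]
Then, for $i=0,1$,
\[
\int_0^1\!\!\int_0^1w(x)\,(\partial_x^ip_r(x,x'))^2\,g(X_s(x'))\,dx'dx=c_i(r)\big(\Theta_t+O(\delta)\big).
\]
\end{lemma}

\begin{proof}
By \eqref{hol}, $w(x)g(X_s(x'))$ differs from $\psi(x)(\chi''g)(X_t(x))$ by $O(\delta+|x-x'|^{1/2})$. By \eqref{k1}, this difference contributes $O((\delta+r^{1/4})c_i(r))$. The remaining integral is evaluated by \eqref{k2}.
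\end{proof}

\begin{lemma}\label{grad}
For $t\in[a,b]$ and $0<r\le h_0$,
\[
\int_0^1\psi\,\chi''(S_rX_t)\,(\partial_xS_rX_t)^2dx=\tfrac12c_0(r)\,\Theta_t+O(r^{-3/8}).
\]
\end{lemma}

\begin{proof}
Let $t_0=t-\sqrt r$ and $w=\psi\chi''(X_{t_0})$. By \eqref{sm} and H\"older's inequality, replacing $\psi\chi''(S_rX_t)$ with $w$ changes the integral by $O(r^{1/8}r^{-1/2})$.

For $s\in[t_0,t]$, put $\rho=r+t-s$ and $V_s=\partial_xS_\rho X_s$. By the mild formula, $V$ is an $H$-valued It\^o process with
\[
dV_s=\partial_xS_\rho f_s\,ds+\partial_xS_\rho\,\sigma(X_s)\,dW_s .
\]
Its diffusion coefficient is Hilbert--Schmidt since $\rho\ge r$. As $w$ is $\F_{t_0}$-measurable,
\begin{align*}
\la wV_t,V_t\ra={}&\la wV_{t_0},V_{t_0}\ra+2\int_{t_0}^t\big\la(\partial_xS_\rho)^*(wV_s),\,f_s\,ds+\sigma(X_s)\,dW_s\big\ra\\
&+\int_{t_0}^t\int_0^1\!\!\int_0^1w(x)(\partial_xp_\rho(x,x'))^2g(X_s(x'))\,dx'dx\,ds .
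\end{align*}
The first term is $O(r^{-1/4})$ by \eqref{sm}. For the second, note that $|\partial_xS_\rho|_{\mathcal L(H)}\le\rho^{-1/2}$. The Cauchy--Schwarz inequality, It\^o's isometry and \eqref{bdd} bound its second moment by
\[
C\int_{t_0}^t\rho^{-1}\,\E|V_s|^2ds\le C\int_r^\infty\rho^{-3/2}d\rho\le Cr^{-1/2}.
\]
So it is $O(r^{-1/4})$ as well. By Lemma~\ref{freeze} with $\delta=Cr^{1/8}$, the third term equals
\[
\big(\Theta_t+O(r^{1/8})\big)\int_r^{r+\sqrt r}c_1(\rho)\,d\rho=\tfrac12c_0(r)\Theta_t+O(r^{-3/8}).\qedhere
\]
\end{proof}

\begin{lemma}\label{incr}
Let $M_t=\int_a^t\la\psi\chi'(X_s)\sigma(X_s),dW_s\ra$. For $a\le t<t+h\le b$ and $h\le h_0$,
\[
\E\big|\Phi(X_{t+h})-\Phi(X_t)-(M_{t+h}-M_t)\big|^2\le Ch^{5/4}+Ch\,\E\int_t^{t+h}|f_s|^2ds .
\]
\end{lemma}

\begin{proof}
We split the increment at $\Phi(S_hX_t)$. Integration by parts gives
\[
\frac d{dr}\Phi(S_rX_t)=-\int_0^1\psi\,\chi''(S_rX_t)(\partial_xS_rX_t)^2dx+O(r^{-1/4}),
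\]
where the boundary terms and the term containing $\psi'$ are estimated by \eqref{sm}. Lemma~\ref{grad} yields
\begin{equation}\label{minus}
\Phi(S_hX_t)-\Phi(X_t)=-\tfrac12\Theta_t\int_0^hc_0(r)\,dr+O(h^{5/8}).
\end{equation}

For the other part we use the mild form of It\^o's formula (cf.\ \cite{DJR}). Write $r=t+h-s$ for $s\in[t,t+h]$. For each $x$, the process $s\mapsto S_rX_s(x)$ is a real semimartingale, because $\int p_r(x,x')^2dx'\le Cr^{-1/2}$. Apply It\^o's formula with $\chi$, multiply by $\psi(x)$, and integrate in $x$. The stochastic Fubini theorem gives $\Phi(X_{t+h})-\Phi(S_hX_t)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\int_t^{t+h}\la S_r[\psi\chi'(S_rX_s)],f_s\ra\,ds,\qquad
I_2=\int_t^{t+h}\la S_r[\psi\chi'(S_rX_s)]\,\sigma(X_s),dW_s\ra,\\
I_3&=\frac12\int_t^{t+h}\int_0^1\!\!\int_0^1\psi(x)\chi''(S_rX_s(x))\,p_r(x,x')^2g(X_s(x'))\,dx'dx\,ds .
\end{align*}
Clearly $I_1^2\le Ch\int_t^{t+h}|f_s|^2ds$. For $w=\psi\chi'(X_s)$ we have
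\[
S_rw(x)-w(x)=\int_0^1p_r(x,x')(w(x')-w(x))\,dx'-w(x)(1-S_r1(x)).
\]
Since $|1-S_r1|\le Cr^{1/4}$ in $H$, estimates \eqref{hol} and \eqref{sm} give $\E|S_r[\psi\chi'(S_rX_s)]-w|^2\le Cr^{1/2}$. Hence $I_2=M_{t+h}-M_t+O(h^{3/4})$. Finally, Lemma~\ref{freeze} with $\delta=Ch^{1/4}$ gives
\[
I_3=\tfrac12\Theta_t\int_0^hc_0(r)\,dr+O(h^{3/4}).
\]
The leading term has the same order $\sqrt h$ as the martingale increment, but it cancels the leading term of \eqref{minus}. The lemma follows.
\end{proof}

\subsection{Covariations}

For real functions $Z,\widetilde Z$ on $(0,\infty)$ and dyadic $0<a<b$, let
\[
[Z,\widetilde Z]_a^b=\lim_{h=2^{-l}\to0}\ \sum_{a\le ih<b}(Z_{(i+1)h}-Z_{ih})(\widetilde Z_{(i+1)h}-\widetilde Z_{ih}).
\]
With $t_n=2^{-n}\lfloor2^nt\rfloor$, define
\[
\Gamma(Z,\widetilde Z)_t=\lim_{n\to\infty}2^n\,[Z,\widetilde Z]_{t_n-2^{-n}}^{t_n}
\]
if the brackets exist for all large $n$ and the limit exists in $\R$. Otherwise put $\Gamma(Z,\widetilde Z)_t=0$. This is a deterministic Borel operation. For any $\varepsilon>0$ it uses only the values at dyadic points of $(t-\varepsilon,t]$, and the same is true of its iterates.

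We now drop assumption \eqref{bdd}.

\begin{proposition}\label{cov}
Let $X$ solve \eqref{she}. Let $Z_t=\int_0^1\psi\chi(X_t)dx$ and $\widetilde Z_t=\int_0^1\widetilde\psi\widetilde\chi(X_t)dx$, with $\psi,\widetilde\psi\in C^1[0,1]$ and $\chi,\widetilde\chi\in C^3(\R)$. Almost surely, for all $t>0$,
\[
\Gamma(Z,\widetilde Z)_t=\int_0^1\psi\widetilde\psi\,(g\,\chi'\widetilde\chi')(X_t)\,dx .
\]
\end{proposition}

\begin{proof}
The right side is continuous in $t$. So it suffices to show, for fixed dyadic $a<b$, that $[Z,\widetilde Z]_a^b$ is a.s.\ its integral over $[a,b]$.

Let $\tau_N$ be the first $t\ge a/4$ at which $\sup_x|X_t(x)|+\int_{a/4}^t|f_s|^2ds\ge N$. Truncate $\sigma,\chi,\widetilde\chi$ smoothly outside $[-N,N]$, and restart the equation at time $a/4$ from $X_{a/4}1_{\{\tau_N>a/4\}}$ with drift $f_t1_{\{t\le\tau_N\}}$. By local uniqueness, the new solution equals $X$ on $[a/4,b]$ on the event $\{\tau_N>b\}$. These events increase to a set of full probability. We may therefore assume \eqref{bdd} for both $\chi$ and $\widetilde\chi$.

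Let $M,\widetilde M$ be the martingales of Lemma~\ref{incr}. On the grid of mesh $h$, the sums of squared increments of $Z-M$ and of $\widetilde Z-\widetilde M$ have expectation at most $Ch^{1/4}$. They tend to zero a.s.\ along $h=2^{-l}$.

Denoting grid increments by $\Delta_i$, the variables $\Delta_iM\,\Delta_i\widetilde M-\Delta_i\la M,\widetilde M\ra$ are orthogonal, with second moments at most $Ch^2$. Their sum has second moment at most $Ch$, so it too tends to zero a.s. The same applies to the pairs $(M,M)$ and $(\widetilde M,\widetilde M)$. By the Cauchy--Schwarz inequality, $[Z,\widetilde Z]_a^b=\la M,\widetilde M\ra_b$, which is the required integral.
\end{proof}

\section{Reconstruction of the state: a necessary and sufficient condition}

For a real path $y$, define
\begin{equation}\label{recursion}
\begin{gathered}
Z^0(y)=\Gamma(y,y),\qquad Z^1(y)=\Gamma(y,Z^0(y)),\\
Z^{k+1}(y)=k\,\Gamma\big(Z^0(y),Z^{k-1}(y)\big)-(k-1)\,\Gamma\big(y,Z^k(y)\big),\qquad k\ge1 .
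\end{gathered}
\end{equation}
This recursion does not involve $\sigma$.

\begin{lemma}\label{rec}
Let $\phi\in C^1[0,1]$ and $y_t=\la X_t,\phi\ra$. Almost surely, for all $k\ge0$ and $t>0$,
\[
Z^k(y)_t=\int_0^1\phi^{k+2}\,g(X_t)\,g'(X_t)^k\,dx .
\]
\end{lemma}

\begin{proof}
The functions $\chi_k=g\,(g')^k$ are of class $C^3$. Proposition~\ref{cov} gives the cases $k=0,1$, and it reduces the induction step to the identity
\[
k\,g\chi_0'\chi_{k-1}'-(k-1)\,g\chi_k'=\chi_{k+1}.
\]
This holds because
\[
g\chi_0'\chi_{k-1}'=\chi_{k+1}+(k-1)g^2(g')^{k-1}g'',\qquad g\chi_k'=\chi_{k+1}+k\,g^2(g')^{k-1}g''.\qedhere
\]
\end{proof}

Where $g>0$, the product $g\chi'\widetilde\chi'$ is, after a change of variables, the symmetrized Novikov product studied by Dzhumadil'daev~\cite{Dz}. That structure suggested the recursion, but only the identity above is used.

For $v\in C_0$ and integers $k,\theta\ge0$, put
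\[
\mathcal M^{k,\theta}(v)=\int_0^1(\theta\phi_1+\phi_2)^{k+2}g(v)\,g'(v)^k\,dx .
\]

\begin{lemma}\label{inj}
Assume \eqref{S}, and let $\sigma$ be constant on no nondegenerate interval. Then $\mathcal M=(\mathcal M^{k,\theta})_{k,\theta}$ is injective on $C_0$.
\end{lemma}

\begin{proof}
Let $\mathcal M(v)=\mathcal M(\tilde v)$. Comparing coefficients of polynomials in $\theta$, we see that the numbers
\[
\int_0^1\big(\phi_1g'(v)\big)^i\big(\phi_2g'(v)\big)^j\,\phi_1^2\,g(v)\,dx,\qquad i,j\ge0,
\]
are the same for $v$ and $\tilde v$. They are the moments of the image of $\phi_1^2g(v)\,dx$ under the map
\[
x\mapsto(w_1,w_2)=g'(v(x))\,(\phi_1(x),\phi_2(x)).
\]
This measure has compact support, so it is the same for $v$ and $\tilde v$.

When $w_1\ne0$, the point $x$ is recovered as $x(w)=(\phi_2/\phi_1)^{-1}(w_2/w_1)$. Integrate $1_E(x(w))$ and $w_11_E(x(w))$ over $\{w_1\neq0\}$, for Borel sets $E\subset(0,1)$. We obtain, almost everywhere,
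\[
g(v)1_{\{g'(v)\ne0\}}=g(\tilde v)1_{\{g'(\tilde v)\ne0\}},\qquad (gg')(v)=(gg')(\tilde v).
\]
The second equality holds everywhere by continuity. Since $g\ge0$, we have $g>0$ wherever $g'\ne0$. Hence $g'(v)$ and $g'(\tilde v)$ are nonzero on the same open set $\mathcal U\subset(0,1)$, and
\begin{equation}\label{jet}
g(v)=g(\tilde v),\qquad g'(v)=g'(\tilde v)\qquad\text{on }\mathcal U.
\end{equation}

For $\varepsilon\ge0$ let $L_\varepsilon(z)=\int_0^z(|g'|-\varepsilon)^+$. We claim that, for $\varepsilon>0$, the function $L_\varepsilon(v)-L_\varepsilon(\tilde v)$ is locally constant on $(0,1)$. Near a point outside $\mathcal U$, each of the two terms is constant. Near $x_0\in\mathcal U$, let $F$ and $\widetilde F$ be the local inverses of $g$ around $v(x_0)$ and $\tilde v(x_0)$. On a small interval $I\ni x_0$ we have $v=F(g(v))$ and $\tilde v=\widetilde F(g(v))$. Now
\[
(L_\varepsilon\circ F)'=\frac{(|g'\circ F|-\varepsilon)^+}{g'\circ F},
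\]
and similarly for $\widetilde F$. By \eqref{jet}, these derivatives agree on the connected set $g(v(I))$. So $L_\varepsilon\circ F-L_\varepsilon\circ\widetilde F$ is constant on that set, which proves the claim.

As $v(0)=\tilde v(0)$, it follows that $L_\varepsilon(v)=L_\varepsilon(\tilde v)$, and in the limit $L_0(v)=L_0(\tilde v)$. Since $\sigma$ is continuous, $g$ is also constant on no interval. Thus $L_0$ is strictly increasing, and $v=\tilde v$.
\end{proof}

\begin{theorem}\label{main}
Let $\sigma$ be globally Lipschitz and of class $C^4$. For equation \eqref{she}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma$ is constant on no nondegenerate interval;
\item[(ii)] every pair of sensors satisfying \eqref{S} determines the state;
\item[(iii)] some finite family of sensors in $H$ determines the state.
\end{enumerate}
In (ii), the map can be chosen so that $\widehat X_t(y)$ depends only on $y|_{(t-\varepsilon,t]}$ for every $\varepsilon\in(0,t)$.

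If $\sigma$ equals a nonzero constant on some interval, then reconstruction fails even for known data. Namely, for any finite family of sensors there is a deterministic $\xi\in C_0$ such that, with $f=0$ and for all small $t>0$, $X_t$ is not a.s.\ equal to a measurable function of $Y|_{(0,t]}$.
\end{theorem}

\begin{proof}
Assume (i). The map $\mathcal M$ is a continuous injection of $C_0$ into a countable product of real lines. By the Lusin--Souslin theorem \cite[\S15.A]{Ke}, its range is Borel and its inverse is Borel. For $y=(y^1,y^2)$, define
\begin{equation}\label{hatX}
\widehat X_t(y)=\mathcal M^{-1}\Big(\big(Z^k(\theta y^1+y^2)_t\big)_{k,\theta}\Big)
\end{equation}
when the argument lies in the range, and $\widehat X_t(y)=0$ otherwise. Lemma~\ref{rec}, applied to the countably many sensors $\theta\phi_1+\phi_2$, gives (ii). The assertion about $(t-\varepsilon,t]$ is inherited from $\Gamma$. Clearly (ii) implies (iii).

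Now let $\sigma=c$ on a nonempty open interval $I$, and let $\phi_1,\dots,\phi_m\in H$. Choose $\xi\in C_0$ with $\xi([\frac14,\frac34])\subset I$, and a nonzero $\zeta\in C_c^\infty(\frac14,\frac34)$ orthogonal to all the sensors. Let $X$ solve \eqref{she} with $f=0$. Let $\tau$ be the first time at which $X_t(x)$ or $X_t(x)+t\zeta(x)$ lies outside $I$ for some $x\in[\frac14,\frac34]$. Since $X$ is continuous up to $t=0$, we have $\tau>0$ a.s.

Let $\widetilde X$ solve \eqref{she} with the same $\xi$ and $W$, and with drift $\tilde f_t=(\zeta-t\zeta'')1_{\{t\le\tau\}}$. Before $\tau$ we have $\sigma(X_t+t\zeta)=\sigma(X_t)$, so $\widetilde X_t=X_t+t\zeta$ by local uniqueness. On the event $\{\tau>t\}$, which has positive probability for small $t$, the two outputs agree on $(0,t]$ while $\widetilde X_t\ne X_t$. Thus (iii) fails.

If $c\ne0$, then $\tilde f=\sigma(\widetilde X)\tilde f/c$, and $\tilde f$ is bounded on $[0,t]$. By Girsanov's theorem and uniqueness in law, $X$ and $\widetilde X$ have equivalent laws on $[0,t]$. An a.s.\ formula for $X_t$ in terms of the output would then also hold for $\widetilde X_t$. This is impossible on $\{\tau>t\}$.
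\end{proof}

\begin{remark}
The drift $f$ may contain a reaction term, a control and an unknown disturbance. The same map \eqref{hatX} serves in all cases.
\end{remark}

\section{Optimal output feedback control}

In this section $D=0$ and $T<\infty$. We recall the full-information result of Hu and Tang \cite[Theorems 4.4 and 5.2, Example 8.1]{HT}. The Riccati equation
\[
P'+AP+PA+\sum_{j=1}^\infty C_j^*PC_j+Q-PBR^{-1}B^*P=0,\qquad P_T=G,
\]
has a bounded, non-negative, strongly continuous mild solution $P$ such that the minimum of $J_T(\xi,\cdot)$ over all $(\F_t)$-adapted controls is $\la P_0\xi,\xi\ra$. It is attained by the state feedback $u_t=-R^{-1}B^*P_tX_t$.

\begin{theorem}\label{lq}
Let $D=0$, assume \eqref{S}, and let $\widehat X$ be the map \eqref{hatX} for $\sigma(z)=\kappa z$. For every $\xi\in H$, system \eqref{sys} with the output feedback
\begin{equation}\label{fb}
u_t=-R^{-1}B^*P_t\,\widehat X_t(Y)
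\end{equation}
has a unique solution on $[0,T]$, and $J_T(\xi,u)=\la P_0\xi,\xi\ra$. Thus \eqref{fb}, which does not depend on $\xi$, is optimal even among controls that use the whole state and the whole noise.
\end{theorem}

\begin{proof}
The function $z\mapsto\kappa z$ satisfies condition (i) of Theorem~\ref{main}. So, for every control $u$, the corresponding state satisfies $\widehat X_t(Y)=X_t$ for all $t>0$, a.s. Therefore a pair $(X,u)$ satisfies \eqref{sys} and \eqref{fb} if and only if it satisfies \eqref{sys} and $u_t=-R^{-1}B^*P_tX_t$. The latter linear equation has a unique solution, whose cost is $\la P_0\xi,\xi\ra$.
\end{proof}

\section{Infinite horizon: sampled and noisy outputs}

We now allow $D\ne0$, and we assume \eqref{S}. Let $X^\xi$ be the solution of \eqref{sys} with $u=0$, and $Y^\xi$ its output. A map $\Ob$ is called homogeneous if $\Ob(\lambda y)=\lambda\Ob(y)$ for all $\lambda\ge0$.

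\begin{lemma}\label{obs}
For all $\eta,\varepsilon>0$ there are an integer $n$ and a globally Lipschitz homogeneous map $\Ob:\R^{2n}\to H$ such that
\[
\E\big|\Ob(Y^\xi_{\eta/n},Y^\xi_{2\eta/n},\dots,Y^\xi_\eta)-X^\xi_\eta\big|^2\le\varepsilon|\xi|^2\qquad\text{for all }\xi\in H.
\]
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the closed unit ball of $H$ with the weak topology, a compact metrizable space. For $t>0$, the linear map $\xi\mapsto X_t^\xi\in L^2(\Omega;H)$ is continuous on $\mathbb B$. Indeed, let $\xi_l\to0$ weakly. Since $S_t$ is compact, the locally bounded function $b(t)=\limsup_l\E|X_t^{\xi_l}|^2$ satisfies $b(t)\le C\int_0^t(t-s)^{-1/2}b(s)\,ds$ for $t>0$. Hence it vanishes there.

Enumerate the rational multiples of $\eta$ in $(0,\eta]$ as $t_1,t_2,\dots$. Let $\mathcal V$ be the vector space of $H$-valued Lipschitz homogeneous functions of finitely many of the values $y_{t_i}$. For $\Ob\in\mathcal V$, put $\ell_\Ob(\xi)=\E|\Ob(Y^\xi)-X^\xi_\eta|^2$. This is continuous in $\xi\in\mathbb B$ and convex in $\Ob$. The probability measures $\nu$ on $\mathbb B$ form a compact convex set, on which $\int\ell_\Ob\,d\nu$ is continuous and affine. Fan's minimax theorem~\cite{Fa} gives
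\begin{equation}\label{minimax}
\inf_{\Ob\in\mathcal V}\max_{\xi\in\mathbb B}\ell_\Ob(\xi)=\max_\nu\inf_{\Ob\in\mathcal V}\int\ell_\Ob\,d\nu .
\end{equation}
We show that the right side is zero.

Fix $\nu$, and let $X$ be the uncontrolled solution with initial law $\nu$. Then $\int\ell_\Ob\,d\nu=\E|\Ob(Y)-X_\eta|^2$, and $X_\eta=\widehat X_\eta(Y)$ by Theorem~\ref{main}. The map $Z^k$ is positively homogeneous of degree $k+2$, and so is $\mathcal M^{k,\theta}$ for $\sigma(z)=\kappa z$. Hence $\widehat X_\eta$ is homogeneous.

Put $\rho^2=\sum_i2^{-i}|Y_{t_i}|^2$, so that $\E\rho^2<\infty$. On $\{\rho=0\}$ we have $X_\eta=0$. Elsewhere $X_\eta/\rho=\widehat X_\eta(Y/\rho)$ is a measurable function of the sequence $(Y_{t_i}/\rho)_i$, square integrable under the finite measure $\rho^2d\mathbb P$. Bounded Lipschitz functions of finitely many coordinates are dense among such functions. So $X_\eta$ is approximated in $L^2(\Omega;H)$ by variables
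\[
\rho\,F(Y_{t_1}/\rho,\dots,Y_{t_l}/\rho),\qquad F\text{ bounded and Lipschitz}.
\]
By dominated convergence, we may replace $\rho$ with $\rho_N=(\sum_{i\le N}2^{-i}|Y_{t_i}|^2)^{1/2}$ for large $N\ge l$. The resulting function of $(Y_{t_1},\dots,Y_{t_N})$ is the homogeneous extension of a Lipschitz function on an ellipsoid, so it belongs to $\mathcal V$.

Thus \eqref{minimax} vanishes. Homogeneity extends the estimate from $\mathbb B$ to $H$, and any finitely many $t_i$ lie on a common uniform grid.
\end{proof}

For $K\in\mathcal L(H,U)$, let $X^K$ solve \eqref{sys} with $u=KX^K$. Following \cite{HT}, we call $K$ \emph{stabilizing} if $\E\int_0^\infty|X^K_t|^2dt<\infty$ for every $\xi$.

\begin{definition}
A \emph{sampled compensator} for $K$ consists of a period $\tau\in(0,1)$, an integer $n$ and a Lipschitz homogeneous map $\Ob:\R^{2n}\to H$. Let $\eta=\tau^2$. In period $k\ge0$ it receives
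\[
y_k=(Y_{k\tau+i\eta/n})_{1\le i\le n}+d_k,
\]
where the measurement error $d_k$ is square integrable and $\F_{k\tau+\eta}$-measurable. It applies the control
\[
u_t=\begin{cases}0,&k\tau\le t<k\tau+\eta,\\ KS_{t-k\tau-\eta}\,\Ob(y_k),&k\tau+\eta\le t<(k+1)\tau.\end{cases}
\]
\end{definition}

The closed loop is solved period by period, so it is well posed.

\begin{theorem}\label{robust}
Assume \eqref{S}, let $K$ be stabilizing for \eqref{sys}, and let $\varepsilon>0$. There are a sampled compensator and constants $C,\gamma>0$ such that, for all $\xi\in H$ and all measurement errors,
\begin{gather}
\E|X_t|^2\le Ce^{-\gamma t}|\xi|^2+C\sup_k\E|d_k|^2,\qquad t\ge0,\label{iss}\\
\E\int_0^\infty\big(|X_t-X_t^K|^2+|u_t-KX_t^K|^2\big)dt\le\varepsilon|\xi|^2+C\sum_k\E|d_k|^2.\label{near}
\end{gather}
\end{theorem}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_2$. Constants $c$ do not depend on $\tau$.

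We begin with Datko's argument~\cite{Da}. By the closed graph theorem, $\int_0^\infty\|X^K_s\|^2ds\le c|\xi|^2$. Also $\|X_t^K\|\le c\|X_s^K\|$ for $0\le t-s\le1$, and hence $\sup_t\|X^K_t\|\le c|\xi|$. By the Markov property, $\|X_t^K\|\le c\|X_s^K\|$ for all $s\le t$, so $t\|X_t^K\|^2\le c|\xi|^2$. Fix $T$ such that $\|X^K_T\|\le|\xi|/4$ for all $\xi$.

Let $\tau=T/N$ with $N$ large. Take $\Ob$ from Lemma~\ref{obs} with $\eta=\tau^2$ and accuracy $\tau$, and let $L$ be its Lipschitz constant. Put $a_k=\|X_{k\tau}\|^2$ and $b_k=L^2\|d_k\|^2$. The control vanishes while the samples are taken, so conditioning on $\F_{k\tau}$ gives
\[
\|\Ob(y_k)-X_{k\tau+\eta}\|^2\le2\tau a_k+2b_k .
\]
By \eqref{basic}, $\|u_t\|^2+\|X_t\|^2\le c(a_k+b_k)$ throughout period $k$. The mild formula then yields
\[
\|X_t-S_{t-k\tau-\eta}X_{k\tau+\eta}\|^2\le c\sqrt\tau\,(a_k+b_k),\qquad k\tau+\eta\le t\le(k+1)\tau .
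\]
Let $w=u-KX$. Since the sampling window has length $\tau^2$, these bounds give
\begin{equation}\label{w}
\int_{k\tau}^{(k+1)\tau}\|w_t\|^2dt\le c\tau(\sqrt\tau\,a_k+b_k).
\end{equation}

For $l\ge0$, put $I_l=[lT,(l+1)T)$, $\omega_l^2=\int_{I_l}\|w_t\|^2dt$ and $\delta_l^2=\tau\sum_{k\tau\in I_l}b_k$. Both $V=X$ and $V=X-X^K$ solve \eqref{sys} with control $KV+w$. By linearity, \eqref{basic} and Gronwall's inequality, both satisfy
\begin{equation}\label{block}
\sup_{t\in I_l}\|V_t\|\le c(\|V_{lT}\|+\omega_l),\qquad\|V_{(l+1)T}\|\le\tfrac14\|V_{lT}\|+c\,\omega_l .
\end{equation}
By \eqref{w}, $\omega_l\le c\tau^{1/4}\sup_{I_l}\|X_t\|+c\delta_l$. For small $\tau$, we deduce from \eqref{block} with $V=X$ that
\[
\omega_l\le c\tau^{1/4}\|X_{lT}\|+c\delta_l,\qquad\|X_{(l+1)T}\|\le\tfrac12\|X_{lT}\|+c\delta_l .
\]
Iteration gives \eqref{iss}, and also
\[
\sum_l\omega_l^2\le c\sqrt\tau\,|\xi|^2+c\sum_l\delta_l^2 .
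\]
Finally, $X-X^K$ starts from zero, and $u-KX^K=w+K(X-X^K)$. So \eqref{block} bounds the left side of \eqref{near} by $c\sum_l\omega_l^2$. Taking $\tau$ small proves \eqref{near}.
\end{proof}

Suppose that $Q$ is coercive and that a stabilizing $K$ exists. By \cite[Theorems 6.1 and 6.2]{HT}, the full-information minimum of $J_\infty(\xi,\cdot)$ is $\la P\xi,\xi\ra$, where $P$ solves the algebraic Riccati equation. It is attained by a bounded linear state feedback, which is stabilizing. Since $J_\infty^{1/2}$ is a continuous seminorm of the pair $(X,u)$ in $L^2$, estimate \eqref{near} has the following consequence.

\begin{corollary}\label{cor}
Assume \eqref{S}, let $Q$ be coercive, and suppose that \eqref{sys} admits a stabilizing $K$. For every $\varepsilon>0$ there is a sampled compensator satisfying \eqref{iss} such that, with error-free samples,
\[
J_\infty(\xi,u)\le\la P\xi,\xi\ra+\varepsilon|\xi|^2\qquad\text{for all }\xi\in H.
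\]
\end{corollary}

\begin{remark}
Lemma~\ref{obs} is an existence result. It gives no bound on the number of samples or on the Lipschitz constant of $\Ob$, and hence none on the constant multiplying the measurement errors in Theorem~\ref{robust}.
\end{remark}

\section{Failure of linear compensators}

Let $D=0$, and take the sensors $e_1,\dots,e_m$. By a \emph{linear compensator} we mean a law
\[
u_t=u^0_t+\int_{[0,t]}k(t,s)Y_s\,\nu_t(ds)
\]
with deterministic measurable data. Here $u^0\in L^2_{\rm loc}([0,\infty);U)$, $\nu_t$ is a probability measure on $[0,t]$, and $k$ is $\mathcal L(\R^m,U)$-valued and bounded on bounded sets. The data may depend on $\xi$. This class contains static, dynamic, delayed and sampled linear feedbacks with locally bounded gains, of any order.

\begin{theorem}\label{lin}
Let $D=0$, $B\in\mathcal L(U,H)$ and $\mu=\pi^2(m+1)^2$. For every $\xi\ne0$ and every linear compensator based on $e_1,\dots,e_m$, there is $c>0$ such that
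\[
\E|X_t|^2\ge c\,e^{(\kappa^2-2\mu)t},\qquad t\ge1 .
\]
In particular, if $\kappa^2\ge2\pi^2(m+1)^2$, then $\E\int_0^\infty|X_t|^2dt=\infty$.
\end{theorem}

\begin{proof}
Put $X^i=\la X,e_i\ra$ and $M^i_t=\kappa\int_0^t\la X_se_i,dW_s\ra$, so that
\[
dX^i_t=\big(-\pi^2i^2X_t^i+\la Bu_t,e_i\ra\big)dt+dM^i_t .
\]
Let $\mathcal K_t$ be the closed linear span in $L^2(\Omega)$ of the constants and of the $M^i_s$ with $i\le m$ and $s\le t$. Project the first $m$ equations, on $[0,t]$, onto $\mathcal K_t^\perp$. The result is a homogeneous linear Volterra equation. By Gronwall's inequality, the components of $Y_s$, and hence those of $u_s$, lie in $\mathcal K_t$ for $s\le t$. Therefore
\[
X_t^{m+1}-\int_0^te^{-\mu(t-s)}dM_s^{m+1}\in\mathcal K_t .
\]

Let $v(t)$ be the squared distance from $X^{m+1}_t$ to $\mathcal K_t$, and let
\[
\iota(s)=\inf_{\alpha\in\R^m}\E\int_0^1X_s^2\Big(e_{m+1}-\sum_{i\le m}\alpha_ie_i\Big)^2dx .
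\]
Sums of a constant and of integrals of deterministic step functions against $M^1,\dots,M^m$ are dense in $\mathcal K_t$. Thus It\^o's isometry gives
\[
e^{2\mu t}v(t)\ge F(t):=\kappa^2\int_0^te^{2\mu s}\iota(s)\,ds .
\]
On the other hand, the Cauchy--Schwarz inequality on $(0,1)$ gives
\[
\iota(s)\ge\inf_\alpha\E\Big(X_s^{m+1}-\sum_{i\le m}\alpha_iX_s^i\Big)^2\ge v(s).
\]
Hence $F'\ge\kappa^2F$ almost everywhere.

A nonzero trigonometric polynomial has finitely many zeros in $[0,1]$. So the Gram matrix of $e_1,\dots,e_{m+1}$ for the measure $\E X_s(x)^2dx$ is positive definite whenever $\E|X_s|^2>0$. This is the case for small $s$, and so $F(1)>0$. For $t\ge1$ we conclude that
\[
\E|X_t|^2\ge v(t)\ge F(1)\,e^{\kappa^2(t-1)-2\mu t}.\qedhere
\]
\end{proof}

\section{Examples: observation and control of the Anderson model}

\begin{example}
Consider
\[
dX_t=(\partial_x^2X_t+u_t)\,dt+\kappa X_t\,dW_t,\qquad Y_t=(\la X_t,e_1\ra,\la X_t,e_2\ra),
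\]
with $U=H$ and $Q=R=I$. Condition \eqref{S} holds since $e_2/e_1=2\cos\pi x$. The gain $K=-\lambda I$ is stabilizing for large $\lambda$ \cite[Example 8.2]{HT}. By Corollary~\ref{cor}, sampled compensators come arbitrarily close to the finite full-information cost, for every $\kappa\ne0$.

If $\kappa^2\ge18\pi^2$, Theorem~\ref{lin} shows that every linear compensator with the same output has $J_\infty=\infty$ for all $\xi\neq0$. To have finite cost, a linear compensator using the first $m$ modes needs $m+1>|\kappa|/(\sqrt2\,\pi)$, whereas a nonlinear one never needs more than two.
\end{example}

\begin{example}
No single Fourier coefficient determines the state of the Anderson model. If $X$ is an uncontrolled solution, then $(-1)^{k+1}X_t(1-x)$ is a solution for the reflected noise, and it has the same $k$th coefficient. The two solutions differ when $\xi=e_{k+1}$.
\end{example}

\begin{example}
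Let $\sigma(z)=\sqrt{1+z^2}$, which corresponds in law to the Anderson model with an independent additive white noise. Here the single sensor $\phi(x)=x$ determines the state. Put $y=\la X,\phi\ra$ and
\[
Z^{j,k}_t=\int_0^1(x^2)^j\,(xX_t)^k\,x^2g(X_t)\,dx .
\]
Lemma~\ref{rec} gives $Z^{0,k}=2^{-k}Z^k(y)$, and Proposition~\ref{cov} gives
\[
k\,Z^{j+1,k-1}=\Gamma(y,Z^{j,k})-(k+2)Z^{j,k+1},\qquad k\ge1 .
\]
By induction on $j$, all the $Z^{j,k}_t$ are computed from $y$. They are the moments of a measure whose support is the curve $x\mapsto(x^2,xX_t(x))$. This curve determines $X_t$, and we conclude as in \eqref{hatX}.

We do not know whether one smooth sensor without symmetry suffices for $\sigma(z)=\kappa z$. Nor do we know whether Theorem~\ref{main} has an analogue for spatially correlated noise in higher dimensions.
\end{example}

\end{document}
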